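# A Stochastic Progressive Hedging Algorithm with Optimal Rate on Every Scenario Tree

Claude

*Autonomous unpublished manuscript*

**Abstract** The progressive hedging algorithm (PHA) solves a multistage convex stochastic program through one subproblem per scenario. Mu and Yang showed that if each iteration treats a random fraction $\theta$ of the $m$ scenarios, the expected error after $T$ iterations is $O(1/(1+\theta T))$. This bound promises no saving in total work. We propose a stochastic PHA with scenario-wise momentum. Under their assumptions (finitely many scenarios and a KKT pair), its expected error after $T$ iterations and one closing pass is $O(1/T+1/(\sqrt b\,\theta T))$, where $b$ is the number of outcomes of the last random variable. More generally, for every scenario tree, every distribution, and any given nodewise bounds on the solution and the multiplier, we obtain the rate $A/T+\Gamma/(\theta mT)$ with explicit $A$ and $\Gamma$. When $\theta T\ge4$ and the dimension is unrestricted, this rate is optimal, up to an absolute constant, among all randomized methods that solve at most $\theta m$ proximal subproblems per iteration.

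**Keywords** Progressive hedging algorithm, stochastic programming, scenario sampling, acceleration, lower complexity bounds.

**AMS 2010 subject classifications** 65K05, 90C15, 90C25, 90C60

## 1. Introduction

In multistage stochastic programming (SP), decisions $x_1,\dots,x_N$ alternate with observations $\xi_1,\dots,\xi_N$, and each decision may use only the observations that precede it. The PHA of Rockafellar and Wets [10] relaxes this requirement so that the problem splits by scenario. When scenarios are numerous, it is natural to solve only a sample of the subproblems in each iteration. We determine how much can be gained in this way.

We first describe the model. There are $m\ge2$ scenarios, indexed by $[m]=\{1,\dots,m\}$, with probabilities $p_i>0$. A *scenario tree* is a sequence of $N$ successively finer partitions of $[m]$, the first of which is $\{[m]\}$. The cells of the $j$th partition are the *nodes* of stage $j$, and nodes of different stages are regarded as distinct. In [8] the scenario set is a product $\Xi_1\times\dots\times\Xi_N$, and a node of stage $j$ collects the scenarios with a common history $(\xi_1,\dots,\xi_{j-1})$. For a node $v$ and $i\in v$, put
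$$p_v=\sum_{i\in v}p_i,\qquad \pi_{iv}=p_i/p_v .$$

Let $\mathcal L$ be the space of vectors $z=(z_1,\dots,z_m)$ with $z_i\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$, and give it the inner product $\langle z,z'\rangle=\sum_ip_iz_i^Tz_i'$. If $v\ni i$ is a node of stage $j$, then $z_{iv}$ denotes the $j$th block of $z_i$. We write $|\cdot|$ for the Euclidean norm and $\|z\|_v^2=\sum_{i\in v}p_i|z_{iv}|^2$. The nonanticipativity subspace $\mathcal N$ consists of those $z$ for which $z_{iv}$ does not depend on $i\in v$. The projection onto it is $(Pz)_{iv}=\sum_{l\in v}\pi_{lv}z_{lv}$.

Scenario $i$ has a proper closed convex cost $f_i$, which is $+\infty$ outside the feasible set of that scenario. The problem is
$$f^*=\min\Big\{f(x):=\sum_ip_if_i(x_i)\ \Big|\ x\in\mathcal N\Big\}.\tag{1.1}$$
A *KKT pair* is a pair $x^*\in\mathcal N$, $w^*\in\mathcal N^\perp$ with $-w_i^*\in\partial f_i(x_i^*)$ for all $i$.

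Mu and Yang [8, Theorem 10] proved that a PHA which solves $\theta m$ random subproblems per iteration has expected objective and feasibility errors $O(1/(1+\theta T))$. Section 2 shows that their algorithm is indeed no faster. The algorithm proposed here attains
$$O\Big(\frac1T+\frac1{\sqrt b\,\theta T}\Big),\qquad b=|\Xi_N|,$$
in their setting, at the price of one additional pass over the scenarios (Corollary 8). Thus a fraction $\theta=1/\sqrt b$ retains the $O(1/T)$ rate of the full PHA.

Our main result is finer. Fix a starting point $x^0\in\mathcal N$ and positive numbers $D_v,W_v$. Let $\mathcal P(D,W)$ be the class of problems (1.1), of any dimension, that have a KKT pair with
$$\|x^*-x^0\|_v\le D_v,\qquad \|w^*\|_v\le W_v\qquad\text{for all nodes }v .$$
We measure the error of $y\in\mathcal L$ by
$$\operatorname{Err}(y)=|f(y)-f^*|+\sum_vW_v\|y-Py\|_v .\tag{1.2}$$
Put $a_{iv}=\sqrt{\pi_{iv}(1-\pi_{iv})}$ and $\chi_v=(\sum_{i\in v}a_{iv}^2)^{1/2}$. For a positive probability vector $\mu$ on $[m]$, define
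$$A=\sum_v\chi_vD_vW_v,\qquad \Gamma(\mu)=\sum_vD_vW_v\max_{i\in v}\frac{a_{iv}}{\mu_i},\qquad \Gamma=\min_\mu\Gamma(\mu).\tag{1.3}$$
The minimum is attained because the root node forces $\Gamma(\mu)\to\infty$ at the boundary of the simplex.

Theorems 10 and 13 show that, for $\theta T\ge4$, the smallest worst-case expected error on $\mathcal P(D,W)$ achievable with $T$ iterations of $\theta m$ subproblems is
$$\frac AT+\frac{\Gamma}{\theta mT}\tag{1.4}$$
up to absolute constants. These constants do not depend on the tree, the number of stages, the probabilities or $\theta$.

We now discuss earlier work. Convergence of other partially activated decomposition methods for SP is proved in [4, 5]. Randomized primal-dual methods [2, 6, 12] also apply to (1.1). The closest upper bound is that of Alacaoglu, Cevher and Wright [1]. They update one block per iteration and use importance sampling to obtain complexity $O(\sum_i\|A_i\|/\varepsilon)$ for a coupling matrix with rows $A_i$. For $\theta m=1$, our upper bound is essentially a diagonally scaled form of theirs. The new point is that the second term of (1.4) keeps decreasing in proportion to $1/(\theta m)$ until it meets the first.

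Such a linear speed-up is known for smooth finite sums through Katyusha [3]. Combined with smoothing, Katyusha minimizes an average of $m$ Lipschitz functions with $O(m\log(1/\varepsilon)+\sqrt m/\varepsilon)$ proximal calls. Woodworth and Srebro [13] proved the lower bound $\Omega(m+\sqrt m/\varepsilon)$ for small $\varepsilon$, and parallel lower bounds appear in [14]. These results concern a single node with equal weights. Our upper bound has no logarithm, allows scenario constraints and needs no Lipschitz assumption. To our knowledge, (1.4) is the first tight rate for general trees and probabilities.

Section 2 examines the algorithm of [8]. The new algorithm is stated in Section 3 and analyzed in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

## 2. The stochastic PHA of Mu and Yang

Throughout, $\theta\in(0,1]$ and $\theta m$ is an integer.

**Algorithm 1** ([8, Algorithm 3]). *Fix $\beta>0$, $\theta<1$, $x^0=y^0$ and $w^0=0$. At iteration $k$, choose $\theta m$ distinct scenarios uniformly at random. For those scenarios let*
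$$y_i^{k+1}=\arg\min_y\ f_i(y)+y^Tw_i^k+\tfrac\beta2|y-x_i^k|^2,$$
*and for the others let $y_i^{k+1}=y_i^k$. Set $x^{k+1}=Py^{k+1}$ and $w^{k+1}=w^k+\theta\beta(y^{k+1}-x^{k+1})$. The output is $\bar y=(y^{T+1}+\theta\sum_{k=1}^Ty^k)/(1+\theta T)$.*

No choice of $\beta$ improves the order of the bound in [8], so the algorithm itself has to be changed.

**Proposition 2.** *Let $N=1$, let $m$ be even, $p_i=1/m$ and $x^0=0$. There is $T_0(\theta)$ with the following property. For all $T\ge T_0(\theta)$ and $\beta,D,W>0$, there is a scalar problem with $\|x^*\|\le D$ and $\|w^*\|\le W$ on which Algorithm 1 satisfies*
$$\mathbb E|f(\bar y)-f^*|\ge \frac{DW}{3(1+\theta T)}.$$

*Proof.* First let $f_i(y)=-\lambda y$ for $y\le D$, and $+\infty$ otherwise, where $\lambda=\beta D/(2\theta(T+1))$. Then $x^*=D$ and $w^*=0$. An updated component is at most $x^k+(\lambda-w_i^k)/\beta$, and $Pw^k=0$. Hence $\mathbb Ex^{k+1}\le\mathbb Ex^k+\theta\lambda/\beta$, so $\mathbb Ex^k\le D/2$ for $k\le T+1$. The expected error is therefore at least $\lambda D/2\ge\beta D^2/(4(1+\theta T))$.

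Next let $f_i(y)=-w_i^*y$, where half of the $w_i^*$ equal $W$ and the others equal $-W$. Take $x^*=0$. The numbers $\alpha_k=\beta\,\mathbb E\langle w^*,y^k\rangle/W^2$ and $\gamma_k=\mathbb E\langle w^*,w^k\rangle/W^2$ start at zero and obey
$$\alpha_{k+1}=(1-\theta)\alpha_k+\theta(1-\gamma_k),\qquad\gamma_{k+1}=\gamma_k+\theta\alpha_{k+1}.$$
The matrix of this recursion has determinant $1-\theta$ and trace $2-\theta-\theta^2\in(0,2-\theta)$. Its eigenvalues thus lie in the open unit disc, and $(\alpha_k,\gamma_k)\to(0,1)$. For $T\ge T_0(\theta)$,
$$f^*-\mathbb Ef(\bar y)=\frac{W^2(\alpha_{T+1}+\gamma_T)}{\beta(1+\theta T)}\ge\frac{W^2}{2\beta(1+\theta T)}.$$
The larger of the two lower bounds is at least their geometric mean. □

## 3. A stochastic PHA with momentum

Choose a positive probability vector $\mu$ on $[m]$. Each iteration draws $\theta m$ independent samples from $\mu$. Scenario $i$ is therefore drawn at least once with probability $q_i=1-(1-\mu_i)^{\theta m}$, and
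$$(1-e^{-1})\min\{1,\theta m\mu_i\}\le q_i\le\theta m\mu_i .\tag{3.1}$$

Choose also penalties $\sigma_{iv}>0$ and step sizes $\tau_v>0$. Let $\Lambda_i$ be the diagonal matrix that multiplies $z_{iv}$ by $\sigma_{iv}$, and put
$$|z|_i^2=z^T\Lambda_iz,\qquad |z|_{i*}^2=z^T\Lambda_i^{-1}z.$$
Let $\tau$ be the operator on $\mathcal L$ that multiplies $z_{iv}$ by $\tau_v$. It commutes with $P$. We use the norms
$$\|z\|_\sigma^2=\sum_ip_i|z_i|_i^2,\qquad\|z\|_{1/\sigma}^2=\sum_ip_i|z_i|_{i*}^2,\qquad\|z\|_{1/\tau}^2=\langle z,\tau^{-1}z\rangle .$$

**Algorithm 3** (Stochastic PHA with momentum). *Given $x^0\in\mathcal N$, set $w^0=0$, $s^0=x^0$ and $t_i^0=1$. For $k=0,\dots,T-1$ perform Steps 1–3.*

1. *Draw $\theta m$ independent samples from $\mu$. Let $\omega_i^k$ be the number of times $i$ occurs, and let $B_i^k=\min\{1,\omega_i^k\}$.*

2. *For each $i$ that was drawn, compute*
$$y_i^k=\arg\min_y\ f_i(y)+y^Tw_i^k+\frac{t_i^k}2\Big|y-\frac{s_i^k}{t_i^k}\Big|_i^2,\qquad d_i^k=\Lambda_i(t_i^ky_i^k-s_i^k).\tag{3.2}$$

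3. *With $\tilde d_i^k=\omega_i^kd_i^k/(\theta m\mu_i)$, which is zero if $i$ was not drawn, set*
$$x^{k+1}=x^k+\tau P(w^k+\tilde d^k),\qquad w_i^{k+1}=w_i^k+\tfrac12B_i^kd_i^k,\tag{3.3}$$
$$t_i^{k+1}=(1-q_i)t_i^k+1,\qquad s_i^{k+1}=(1-q_i)s_i^k+2x_i^{k+1}-x_i^k.\tag{3.4}$$

*Closing pass. With $\bar x=\frac1T\sum_{k=1}^Tx^k$, output $\hat y$, where*
$$\hat y_i=\arg\min_y f_i(y)+\tfrac T2|y-\bar x_i|_i^2\qquad\text{for every }i.$$

Problem (3.2) is a PHA subproblem with a diagonal penalty. Its center is a moving average whose memory $1/q_i$ equals the mean time between two visits to scenario $i$. Its penalty grows from $\Lambda_i$ towards $\Lambda_i/q_i$. As in Algorithm 1, the remaining work of an iteration is linear in the size of $\mathcal L$. The closing pass costs as much as $\lceil1/\theta\rceil$ iterations.

Several ingredients are borrowed. The sampled correction in (3.3) follows [1, 2, 6], and the extrapolation in (3.4) comes from [7]. Querying a smoothed function at an averaged point, with a growing penalty, is the idea of accelerated smoothing [9, 11]. Averaging over the period of a rarely updated block is used, with deterministic schedules, in [15].

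## 4. Convergence analysis

We impose the hypothesis of [8] and a condition on the parameters.

**Assumption 4.** *Problem (1.1) has a KKT pair $(x^*,w^*)$. For all nodes $v$ and all $i\in v$,*
$$\tau_v\sum_{l\in v}\pi_{lv}\sigma_{lv}\le\frac12,\qquad\tau_v\pi_{iv}\sigma_{iv}\le\frac{q_i^2}{16}.\tag{4.1}$$

For the analysis, define $y_i^k$ and $d_i^k$ by (3.2) for every $i$, whether or not it is drawn. These vectors are determined before the $k$th draw. Let $\mathbb E_k$ denote expectation over that draw, given the past.

In the next two lemmas we move the KKT pair to the origin. That is, we subtract $x^*$ from $x^k$ and $y^k$, $t_i^kx_i^*$ from $s_i^k$, and $w^*$ from $w^k$. We also replace $f_i$ by
$$h_i(y)=f_i(x_i^*+y)-f_i(x_i^*)+y^Tw_i^*.$$
Since $Pw^*=0$, the recursions (3.2)–(3.4) are unchanged. Now $h_i\ge0=h_i(0)$ and $w^0=-w^*$.

Put $\hat w^k=w^k+d^k$ and $\Delta^k=x^{k+1}-x^k$. The optimality condition of (3.2) is
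$$-\hat w_i^k\in\partial h_i(y_i^k).\tag{4.2}$$
Define
$$r_i^k=(t_i^k-1)y_i^{k-1}-s_i^k+x_i^k,$$
$$V_i^k=(t_i^k-1)h_i(y_i^{k-1})+\tfrac12|w_i^k+\Lambda_ir_i^k|_{i*}^2+\tfrac12|w_i^k|_{i*}^2,$$
where terms containing $y^{-1}$ are zero. Then $r^0=0$ and $V_i^k\ge0$, and (3.4) gives
$$r_i^{k+1}=(1-q_i)\Lambda_i^{-1}d_i^k-\Delta_i^k.\tag{4.3}$$

The first lemma concerns a single scenario.

**Lemma 5.** *For all $i$ and $k$,*
$$\mathbb E_kV_i^{k+1}+q_it_i^kh_i(y_i^k)+\frac{q_i}8|d_i^k|_{i*}^2\le V_i^k-\mathbb E_k\big[(\hat w_i^k)^Tx_i^{k+1}\big]+\mathbb E_k|\Delta_i^k|_i^2.\tag{4.4}$$

*Proof.* Multiply $x,y,s,r,\Delta$ by $\Lambda_i^{1/2}$ and $w,\hat w,d$ by $\Lambda_i^{-1/2}$. This reduces the claim to $\Lambda_i=I$. We drop the indices $i$ and $k$, and mark the previous and the next iteration by $-$ and $+$.

Apply the subgradient inequality (4.2) at $y^-$ with weight $t-1$, and at $0$ with weight $1$. Since $(t-1)y^--ty=r-d-x$, we obtain
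$$t\,h(y)\le(t-1)h(y^-)+\hat w^T(r-d-x).$$
Moreover,
$$\hat w^T(r-d)=\hat w^T(w+r-\hat w)\le\tfrac12|w+r|^2-\tfrac12|\hat w|^2.$$
Therefore
$$t\,h(y)+\tfrac12|\hat w|^2+\tfrac12|w|^2\le V-\hat w^Tx.\tag{4.5}$$

Let $\zeta=B/2-q$, so that $\mathbb E_k\zeta=-q/2$ and $\mathbb E_k\zeta^2=q/4$. By (3.3) and (4.3), $w^++r^+=\hat w+\zeta d-\Delta$. Using $\frac12|\zeta d-\Delta|^2\le\zeta^2|d|^2+|\Delta|^2$, we get
$$\tfrac12\mathbb E_k|w^++r^+|^2\le\tfrac12|\hat w|^2-\tfrac q2\hat w^Td-\mathbb E_k[\hat w^T\Delta]+\tfrac q4|d|^2+\mathbb E_k|\Delta|^2 .$$
In addition,
$$\tfrac12\mathbb E_k|w^+|^2=\tfrac12|w|^2+\tfrac q2w^Td+\tfrac q8|d|^2 .$$
Add these two relations, and use $\hat w-w=d$ and $t^+-1=(1-q)t$. This yields
$$\mathbb E_kV^+\le(1-q)t\,h(y)+\tfrac12|\hat w|^2+\tfrac12|w|^2-\tfrac q8|d|^2-\mathbb E_k[\hat w^T\Delta]+\mathbb E_k|\Delta|^2 .$$
Together with (4.5), this is (4.4). □

**Lemma 6.** *Under Assumption 4,*
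$$\mathbb E\sum_ip_i\Big[V_i^T+q_i\sum_{k=0}^{T-1}\Big(t_i^kh_i(y_i^k)+\frac1{16}|d_i^k|_{i*}^2\Big)\Big]\le\frac12\|x^0\|_{1/\tau}^2+\|w^*\|_{1/\sigma}^2.\tag{4.6}$$

*Proof.* Let $e=P(\tilde d^k-d^k)$. Then $\mathbb E_ke=0$ and $\Delta^k=\tau(P\hat w^k+e)$. Since $x^{k+1}\in\mathcal N$,
$$\begin{aligned}\mathbb E_k\langle\hat w^k,x^{k+1}\rangle&=\mathbb E_k\langle\tau^{-1}\Delta^k-e,\,x^{k+1}\rangle\\&=\tfrac12\mathbb E_k\big[\|x^{k+1}\|_{1/\tau}^2-\|x^k\|_{1/\tau}^2+\|\Delta^k\|_{1/\tau}^2\big]-\mathbb E_k\langle e,\tau e\rangle.\end{aligned}\tag{4.7}$$

At a node $v$, the block of $P\tilde d^k$ is a sum of $\theta m$ independent terms, one for each sample. Its variance is at most $\sum_{i\in v}\pi_{iv}^2|d_{iv}^k|^2/(\theta m\mu_i)$. By (3.1) and the second condition in (4.1),
$$\mathbb E_k\langle e,\tau e\rangle\le\sum_v\sum_{i\in v}\frac{p_i\tau_v\pi_{iv}}{q_i}|d_{iv}^k|^2\le\frac1{16}\sum_ip_iq_i|d_i^k|_{i*}^2.\tag{4.8}$$
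Since $\Delta^k\in\mathcal N$, the first condition in (4.1) gives $\|\Delta^k\|_\sigma^2\le\frac12\|\Delta^k\|_{1/\tau}^2$.

Multiply (4.4) by $p_i$, sum over $i$, and insert this inequality together with (4.7) and (4.8). Then take expectations and sum over $k$. As $V_i^0=|w_i^*|_{i*}^2$, we arrive at (4.6). □

We can now prove the key estimate. It is stated in the original coordinates.

**Theorem 7.** *Let Assumption 4 hold, and let $\mathcal W\subset\mathcal N^\perp$ be a compact set containing $0$ and $w^*$. For every $T\ge1$, the output of Algorithm 3 satisfies*
$$\mathbb E\Big[|f(\hat y)-f^*|+\max_{w\in\mathcal W}\langle w,\hat y\rangle\Big]\le\frac{6\|x^0-x^*\|_{1/\tau}^2+19\max_{w\in\mathcal W}\|w\|_{1/\sigma}^2}{T}.\tag{4.9}$$

*Proof.* We start in the shifted coordinates. Summing (3.4) over $k$ gives
$$q_i\sum_{k<T}t_i^k+(t_i^T-1)=T,\qquad q_i\sum_{k<T}s_i^k+(s_i^T-x_i^T)=T\bar x_i .$$
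Hence
$$\bar y_i=\frac1T\Big(q_i\sum_{k<T}t_i^ky_i^k+(t_i^T-1)y_i^{T-1}\Big)$$
is a convex combination of the $y_i^k$. The algorithm does not compute it. The same identities show that
$$u_i:=T\Lambda_i(\bar y_i-\bar x_i)=q_i\sum_{k<T}d_i^k+\Lambda_ir_i^T .$$

Let $M_i=\sum_{k<T}(B_i^k-q_i)d_i^k$. Its terms are martingale differences, so
$$\mathbb E|M_i|_{i*}^2\le q_i\sum_{k<T}\mathbb E|d_i^k|_{i*}^2.$$
By (3.3) and $w^0=-w^*$, we have $\sum_{k<T}B_i^kd_i^k=2(w_i^T+w_i^*)$. Consequently
$$u_i-w_i^*=(w_i^T+\Lambda_ir_i^T)+w_i^T-M_i+w_i^* .$$
The Cauchy–Schwarz inequality with weights $1,1,8,2$ yields
$$\tfrac12|u_i-w_i^*|_{i*}^2\le12\Big(\tfrac12|w_i^T+\Lambda_ir_i^T|_{i*}^2+\tfrac12|w_i^T|_{i*}^2+\tfrac1{16}|M_i|_{i*}^2\Big)+3|w_i^*|_{i*}^2 .$$
Let $h(y)=\sum_ip_ih_i(y_i)$. The convexity and nonnegativity of $h_i$, together with Lemma 6, now give
$$\mathbb E\big[Th(\bar y)+\tfrac12\|u-w^*\|_{1/\sigma}^2\big]\le6\|x^0\|_{1/\tau}^2+15\|w^*\|_{1/\sigma}^2.\tag{4.10}$$
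Since $f(x^*+\bar y)-f^*=h(\bar y)-\langle w^*,\bar y-\bar x\rangle$, we also have
$$T\big(f(x^*+\bar y)-f^*\big)+\tfrac{T^2}2\|\bar y-\bar x\|_\sigma^2=Th(\bar y)+\tfrac12\|u-w^*\|_{1/\sigma}^2-\tfrac12\|w^*\|_{1/\sigma}^2.\tag{4.11}$$

Return to the original coordinates, and put
$$Z=T(f(\hat y)-f^*)+\tfrac{T^2}2\|\hat y-\bar x\|_\sigma^2.$$
The closing pass minimizes this expression over $\mathcal L$. Hence $Z$ is at most the left side of (4.11), and (4.10) gives
$$\mathbb EZ\le6\|x^0-x^*\|_{1/\tau}^2+\tfrac{29}2\|w^*\|_{1/\sigma}^2 .$$

Let $\delta=f(\hat y)-f^*$ and $\psi=\max_{w\in\mathcal W}\langle w,\hat y\rangle\ge0$. The KKT conditions give $\delta\ge-\langle w^*,\hat y\rangle\ge-\psi$, so $|\delta|+\psi\le\delta+3\psi$. For $w\in\mathcal W$,
$$3T\langle w,\hat y\rangle=3T\langle w,\hat y-\bar x\rangle\le\tfrac{T^2}2\|\hat y-\bar x\|_\sigma^2+\tfrac92\|w\|_{1/\sigma}^2 .$$
Thus $T(\delta+3\psi)\le Z+\frac92\max_{w\in\mathcal W}\|w\|_{1/\sigma}^2$, and (4.9) follows. □

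The first consequence is directly comparable with [8, Theorem 10]. Its parameters require no knowledge of the solution.

**Corollary 8.** *Let the scenario set be $\Xi_1\times\dots\times\Xi_N$, with arbitrary positive probabilities, and suppose that a KKT pair exists. Put $b=|\Xi_N|$ and $\kappa=7\max\{1,1/(\theta\sqrt b)\}$. Let $\rho_i=\pi_{iv}$ for the stage-$N$ node $v\ni i$. For any $\beta>0$, run Algorithm 3 with*
$$\mu_i\propto\sqrt{\rho_i},\qquad\sigma_{iv}=\beta/\kappa,\qquad\tau_v=1/(\beta\kappa).$$
*Then, for every $W\ge\|w^*\|$,*
$$\mathbb E\big[|f(\hat y)-f^*|+W\|\hat y-P\hat y\|\big]\le7\Big(6\beta\|x^0-x^*\|^2+\frac{19W^2}\beta\Big)\max\Big\{\frac1T,\frac1{\sqrt b\,\theta T}\Big\}.$$

*Proof.* There are $m/b$ nodes at stage $N$, each with $b$ scenarios. Hence $\sum_i\sqrt{\rho_i}\le m/\sqrt b$ and $\theta m\mu_i\ge\theta\sqrt{b\rho_i}$. Since $\pi_{iv}\le\rho_i\le1$ for every $v\ni i$,
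$$\tau_v\pi_{iv}\sigma_{iv}\le\frac{\rho_i}{\kappa^2}\le\frac{\min\{1,\theta m\mu_i\}^2}{49}\le\frac{q_i^2}{16},$$
where the last step uses (3.1). The first condition in (4.1) holds because $\kappa^2\ge2$. Apply Theorem 7 with the ball of radius $W$ in $\mathcal N^\perp$. □

To obtain the sharp dependence on the probabilities, we need one more observation. A multiplier cannot be large in a scenario that dominates its node.

**Lemma 9.** *If $w\in\mathcal N^\perp$ and the node $v$ has at least two scenarios, then*
$$\sum_{i\in v}\frac{p_i|w_{iv}|^2}{1-\pi_{iv}}\le2\|w\|_v^2 .$$

*Proof.* Drop the index $v$ and let $S=\sum_i\pi_i|w_i|^2$. From $\pi_iw_i=-\sum_{l\ne i}\pi_lw_l$ we get $\pi_i^2|w_i|^2\le(1-\pi_i)(S-\pi_i|w_i|^2)$. This is equivalent to $\pi_i|w_i|^2\le(1-\pi_i)S$. Hence
$$\sum_i\frac{\pi_i|w_i|^2}{1-\pi_i}=S+\sum_i\pi_i\frac{\pi_i|w_i|^2}{1-\pi_i}\le2S .$$
Multiply by $p_v$. □

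The main convergence result is as follows.

**Theorem 10.** *Fix a scenario tree, probabilities, bounds $(D_v,W_v)$ and a positive probability vector $\mu$. At nodes with at least two scenarios, let*
$$\kappa_v=7\max\Big\{\chi_v,\ \max_{i\in v}\frac{a_{iv}}{\theta m\mu_i}\Big\},\qquad\sigma_{iv}=\frac{2W_v(1-\pi_{iv})}{\kappa_vD_v},\qquad\tau_v=\frac{D_v}{2\kappa_vW_v}.$$
*At nodes $v=\{i\}$, let $\sigma_{iv}=\epsilon$ and $\tau_v=q_i^2/(16\epsilon)$, where $\epsilon>0$ satisfies $32\,\epsilon\sum_{v=\{i\}}D_v^2/q_i^2\le A$. Then, for every problem in $\mathcal P(D,W)$ and every $T\ge1$,*
$$\mathbb E\operatorname{Err}(\hat y)\le220\Big(\frac AT+\frac{\Gamma(\mu)}{\theta mT}\Big).$$
*In particular, a minimizer $\mu$ in (1.3) gives the rate (1.4).*

*Proof.* Condition (4.1) is clear at singleton nodes. At the other nodes, $\tau_v\sum_l\pi_{lv}\sigma_{lv}=\chi_v^2/\kappa_v^2\le1/49$. Since $a_{iv}\le\chi_v$, we also have
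$$\tau_v\pi_{iv}\sigma_{iv}=\frac{a_{iv}^2}{\kappa_v^2}\le\frac{\min\{1,\theta m\mu_i\}^2}{49}\le\frac{q_i^2}{16}.$$

Apply Theorem 7 with $\mathcal W=\{w\in\mathcal N^\perp:\|w\|_v\le W_v\text{ for all }v\}$. The left side of (4.9) is then $\mathbb E\operatorname{Err}(\hat y)$.

By Lemma 9, a node with at least two scenarios contributes at most $(12+19)\kappa_vD_vW_v$ to the numerator of (4.9). These contributions total at most $217(A+\Gamma(\mu)/(\theta m))$. Every $w\in\mathcal N^\perp$ vanishes at singleton nodes, so those nodes contribute at most $96\,\epsilon\sum_{v=\{i\}} D_v^2/q_i^2\le3A$. □

## 5. A matching lower bound

A *sampling method* is a measurable, possibly randomized procedure. It knows the tree, the probabilities, the dimensions, $x^0$ and the bounds $(D_v,W_v)$. In each of $T$ iterations it makes at most $\theta m$ queries, which may depend on all answers from earlier iterations. A query consists of a scenario $i$ and a strongly convex quadratic $Q$. The answer is the minimizer $y$ of $f_i+Q$, together with $f_i(y)$. At the end the method outputs an arbitrary point of $\mathcal L$. Algorithms 1 and 3 are of this type.

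We use the randomly rotated chains of Woodworth and Srebro [13]. The additional task is to distribute such chains over the nodes and scenarios of the tree, which we do through the dual of (1.3). We take $x^0=0$.

A *chain* is specified by a node $v$, a nonempty proper subset $I\subset v$, an integer $L\ge1$ and a weight $\nu>0$. The weights of the chains at any one node must sum to at most $1$. Put
$$\varrho=\sum_{i\in I}\pi_{iv},\qquad R=D_v\sqrt{\nu/p_v},\qquad U=W_v\sqrt{\nu/p_v},\qquad\lambda=U\sqrt{\varrho(1-\varrho)/(2L)} .$$

Each chain receives its own block of $n_0$ coordinates in the variable of the stage of $v$. It also receives an orthonormal frame $e_0,\dots,e_{2L}$ in $\mathbb R^{n_0}$. For a small $\eta>0$, its $r$th *link*, $1\le r\le2L$, is
$$\ell_r(y)=\max\{0,(e_{r-1}-e_r)^Ty-2\eta\}.$$
The scenarios in $I$ hold the odd links, and those in $v\setminus I$ hold the even links. Their costs on this block are
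$$\varphi_i(y)=-\lambda e_0^Ty+\frac\lambda\varrho\sum_{r\text{ odd}}\ell_r(y)\qquad(i\in I),$$
$$\varphi_i(y)=-\lambda e_0^Ty+\frac\lambda{1-\varrho}\sum_{r\text{ even}}\ell_r(y)\qquad(i\in v\setminus I),$$
subject to $|y|\le R$.

Given finitely many chains, let $f_i$ be the sum of the costs $\varphi_i$ over the chains whose node contains $i$, subject to their ball constraints. All other coordinates of scenario $i$ are constrained to be zero. The domain of $f$ does not depend on the frames, so we may assume that the method always outputs a point in it.

**Lemma 11.** *The resulting problem belongs to $\mathcal P(D,W)$. If $\eta$ is small enough, independently of $n_0$ and the frames, then every $y\in\operatorname{dom}f$ satisfies*
$$\operatorname{Err}(y)\ge\sum\frac{\nu D_vW_v\sqrt{\varrho(1-\varrho)}}{3L}.\tag{5.1}$$
*The sum runs over those chains for which the block $\bar y$ of $Py$ at $v$ obeys $e_{2L}^T\bar y\le\eta$.*

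*Proof.* Consider one chain. Write $\pi_i=\pi_{iv}$, and let $y_i$ denote the block of scenario $i$.

Let $g_i$ be any vector obtained from the formula for $\varphi_i$ by replacing $e_0^Ty$ with $e_0$ and each link with a multiple in $[0,1]$ of $e_{r-1}-e_r$. Every subgradient of $\varphi_i$ has this form. Put $\bar g=\sum_i\pi_ig_i$. Links of equal parity have orthogonal directions, so
$$\sum_i\pi_i|g_i-\bar g|^2\le\sum_i\pi_i|g_i+\lambda e_0|^2\le2L\lambda^2\Big(\frac1\varrho+\frac1{1-\varrho}\Big)=U^2.\tag{5.2}$$

Let $x^*$ minimize $\sum_i\pi_i\varphi_i$ over the ball, with value $\varphi^*$. There are $g_i\in\partial\varphi_i(x^*)$ such that $-\bar g$ is normal to the ball at $x^*$. Then $w_i^*=\bar g-g_i$ is a KKT multiplier for this block. The problem separates over chains. At each node,
$$\|x^*\|_v^2\le p_v\sum R^2\le D_v^2,\qquad\|w^*\|_v^2\le p_v\sum U^2\le W_v^2,$$
where the sums run over the chains at $v$. This proves the first claim.

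Now put
$$X=\sum_i\pi_i\varphi_i(y_i)-\varphi^*+U\Big(\sum_i\pi_i|y_i-\bar y|^2\Big)^{1/2}.$$
The KKT conditions and (5.2) give $X\ge0$. The Cauchy–Schwarz inequality at each node gives $\operatorname{Err}(y)\ge\sum p_vX$, summed over all chains.

Evaluating at $R(2L+1)^{-1/2}\sum_{r=0}^{2L}e_r$ shows that $\varphi^*\le-\lambda R/\sqrt{3L}$. Next bound each link below by $(e_{r-1}-e_r)^Ty-2\eta$. The resulting slopes $g_i$ satisfy (5.2) and $\bar g=-\lambda e_{2L}$. Hence
$$X\ge\frac{\lambda R}{\sqrt{3L}}-\lambda e_{2L}^T\bar y-4L\lambda\eta .$$
If $e_{2L}^T\bar y\le\eta$ and $\eta$ is small, the right side is at least
$$\frac{\lambda R}{2\sqrt L}\ge\frac{RU\sqrt{\varrho(1-\varrho)}}{3L}.$$
Since $p_vRU=\nu D_vW_v$, (5.1) follows. □

The *level* of a chain is initially $0$. If the level is $r<2L$, it rises to $r+1$ at the end of any iteration in which a holder of link $r+1$ is queried. A chain is *finished* when its level is $2L$. Finishing a chain takes at least $2L$ iterations and at least $L$ queries to scenarios in $I$.

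**Lemma 12.** *Draw the frames independently and uniformly. If $n_0$ is large enough, then for every sampling method, with probability at least $0.99$, the output satisfies $e_{2L}^T\bar y\le\eta$ for all unfinished chains.*

*Proof.* Consider a simulated run in which each query is answered after deleting, from every chain of current level $r$, the links with index above $r+1$.

Fix a query to scenario $i$ and a chain whose node contains $i$. Put $r'=r+1$ if $i$ holds link $r+1$, and $r'=r$ otherwise. This answer and all answers of earlier iterations depend on the frame of the chain only through $e_0,\dots,e_{r'}$. By parity, the deleted links held by $i$ involve only vectors $e_l$ with $l>r'$.

Fix $l$. Condition on the randomness of the method, on the other frames, and on $e_0,\dots,e_{l-1}$. This determines whether $r'<l$ at the given query. If so, it also determines the block $y$ of the answer, and $|y|\le R$. The vector $e_l$ is uniform on the unit sphere of a subspace of dimension at least $n_0-2L$. By Chebyshev's inequality,
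$$\Pr\big(r'<l,\ |e_l^Ty|>\eta\big)\le\frac{R^2}{\eta^2(n_0-2L)} .$$
The same argument, with $l=2L$, applies to the block $\bar y$ of the output when the chain is unfinished.

The number of these bad events is bounded independently of $n_0$ and of the method. For large $n_0$, none occurs with probability at least $0.99$. In that case all deleted links vanish at the simulated answers. Since links are nonnegative, these answers and their values are also correct for the true functions. By induction, the true run coincides with the simulated run. □

**Theorem 13.** *Fix a scenario tree, probabilities and bounds $(D_v,W_v)$, and let $\theta T\ge1$. For every sampling method there is a problem in $\mathcal P(D,W)$, of sufficiently large dimension, on which the output $y$ satisfies*
$$\mathbb E\operatorname{Err}(y)\ge\frac1{80}\Big(\frac AT+\frac\Gamma{\theta mT}\Big).$$

*Proof.* We give two constructions. In both, the bounds hold on the event of Lemma 12.

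*The first term.* Let $v$ have at least two scenarios. If each of them is put in $I$ independently with probability $1/2$, the mean of $\varrho(1-\varrho)$ is
$$\tfrac14\sum_{i\ne l}\pi_{iv}\pi_{lv}=\chi_v^2/4.$$
Choose a set $I$ that attains at least this value, and place one chain at $v$ with $\nu=1$ and $L=T$. No chain can be finished in $T$ iterations. Lemma 11 therefore gives $\operatorname{Err}(y)\ge A/(6T)$.

*The second term.* Let $K=\theta mT\ge m$. For probability vectors $(\nu_{iv})_{i\in v}$, one for each node, put
$$c_i(\nu)=\sum_{v\ni i}\nu_{iv}a_{iv}D_vW_v.$$
Then $\Gamma(\mu)=\max_\nu\sum_ic_i(\nu)/\mu_i$. The sum is continuous, convex in $\mu$ and linear in $\nu$, and $\nu$ ranges over a compact convex set. The minimax theorem and the Cauchy–Schwarz inequality give
$$\Gamma=\max_\nu\inf_\mu\sum_i\frac{c_i(\nu)}{\mu_i}=\max_\nu\Big(\sum_i\sqrt{c_i(\nu)}\Big)^2.$$
Fix a maximizer $\nu$, and put $\alpha_i=\sqrt{c_i(\nu)/\Gamma}$. Then $\sum_i\alpha_i=1$.

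For each pair $(i,v)$ with $\nu_{iv}a_{iv}>0$, place at $v$ a chain with $I=\{i\}$, weight $\nu_{iv}$ and $L=L_i:=\lceil4K\alpha_i\rceil$. If scenario $i$ is queried fewer than $L_i$ times, none of its chains is finished. These chains then contribute $c_i(\nu)/(3L_i)=\Gamma\alpha_i^2/(3L_i)$ to (5.1).

There are at most $K$ queries in all. The scenarios queried at least $L_i$ times therefore have total $\alpha$-mass at most $1/4$. Those with $K\alpha_i<1/2$ have mass at most $m/(2K)\le1/2$. The remaining scenarios have mass at least $1/4$, and they satisfy $L_i\le6K\alpha_i$. Hence
$$\operatorname{Err}(y)\ge\frac14\cdot\frac\Gamma{18K}=\frac\Gamma{72K}.$$

The larger of the two bounds is at least $(A/T+\Gamma/K)/78$. Use the corresponding construction. Since $0.99/78>1/80$, averaging over the frames gives a fixed problem with the stated expected error. □

If $\theta T\ge4$, a budget of $T$ iterations covers the closing pass and at least $T/2$ iterations of Algorithm 3. The minimax expected error on $\mathcal P(D,W)$ therefore lies between $1/80$ and $440$ times (1.4). We record two special cases.

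**Corollary 14.** *Let $\theta T\ge4$, and let the dimension be unrestricted. Up to absolute constants, the minimax expected error is as follows.*

*(a) Let $N=2$, let all second-stage nodes be singletons, and let $D,W$ be the bounds at the root. The error is*
$$DW\Big(\frac{(1-\sum_ip_i^2)^{1/2}}{T}+\frac{\sum_i\sqrt{p_i(1-p_i)}}{\theta mT}\Big),$$
*and it is attained with $\mu_i\propto\sqrt{p_i(1-p_i)}$.*

*(b) Let the scenarios be equally likely on $\Xi_1\times\dots\times\Xi_N$, and put $b_j=|\Xi_j|\cdots|\Xi_N|$. Suppose that only stagewise bounds $D_j,W_j$ are given, and that they are used both in the problem class and in (1.2). The squared norm of a stage is the sum of $\|\cdot\|_v^2$ over its nodes. The error is*
$$\sum_{j:\,b_j\ge2}D_jW_j\Big(\frac1T+\frac1{\sqrt{b_j}\,\theta T}\Big).$$

*Proof.* In (a), only the root contributes to (1.3). Moreover $\min_\mu\max_ia_i/\mu_i=\sum_ia_i$, and the minimum is attained at $\mu\propto a$.

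In (b), stage $j$ has $k_j=m/b_j$ nodes. Give each of them the bounds $D_j/\sqrt{k_j}$ and $W_j/\sqrt{k_j}$. At these nodes, $\chi_v=(1-1/b_j)^{1/2}$ and $a_{iv}=\chi_v/\sqrt{b_j}$. The function $\Gamma(\mu)$ is convex and invariant under the symmetries of the tree, which act transitively on the scenarios. The uniform distribution thus minimizes it, and (1.4) has the stated order.

The nodewise class is contained in the stagewise class, and the nodewise error is at most the stagewise error. Theorem 13 therefore gives the lower bound. For the upper bound, the parameters of Theorem 10 are constant within each stage. Its proof then uses only stagewise sums, and it applies with $\mathcal W$ defined by the stagewise bounds. □

## 6. Concluding remarks

We have shown that scenario-wise momentum turns scenario sampling into a provable saving of work for PHA, and we have determined the size of this saving on every scenario tree. By (1.4), the rate $A/T$ of full passes is retained once the batch size reaches the order of $\Gamma/A$, and in the worst case no smaller order suffices.

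For two-stage problems with equally likely scenarios, this critical batch size is of order $\sqrt m$. For a binary tree with equally likely scenarios and equal products $D_jW_j$, it is of order $m/N$.

The results have some limits. The upper bounds hold in expectation, for an output obtained by averaging and one closing pass. The optimal parameters use the bounds $(D_v,W_v)$, and the lower bound needs a large dimension. Finally, Lemma 5 relies on function values. Whether (1.4) is attainable for the multistage stochastic variational inequalities mentioned in [8] is not settled by our argument.
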